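# A SHORT PROOF OF ZASLAVSKI'S THEOREM ON THE PROXIMAL POINT METHOD WITH COMPUTATIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many maximal monotone operators and strongly quasi-nonexpansive mappings in a Hilbert space whose zero sets and fixed point sets all meet one small ball. A theorem of Zaslavski states that the proximal point method with remotest set control and sufficiently small errors finds an approximate common solution within an explicit number of steps. We give a short, self-contained proof with the stated constants. The proof also allows the radius of the ball to be linear, rather than quadratic, in the required accuracy.

**Keywords.** Computational errors; Fejér monotonicity; Monotone operator; Proximal point method; Remotest set control.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 90C25.

## 1. Introduction

The proximal point method is a standard way to find a zero of a monotone operator [6]. Common zero and common fixed point problems with nonsummable computational errors are studied in [7, 8], and recent work on remotest set control includes [2, 9]. In [10, Theorem 3.1], Zaslavski treats this control without assuming that a common solution exists. He requires only a point $z_*$ which is close to each individual solution set. The purpose of this paper is to simplify the proof of his theorem.

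The only earlier proof known to us is the one in [10]. At each step it passes from $z_*$ to a nearby fixed point and back, and estimates separately how two squared distances change (see (37)–(42) there). Both estimates depend on the size of the iterates. We avoid them by using the fact that the *difference* of the two squared distances is an affine function of the reference point. It follows that, for a suitable $\eta>0$, a long exact step brings the iterate at least $2\eta$ closer to $z_*$, while the computational error costs at most $\eta$.

The argument gives the step length $\varepsilon_0/2$ asserted in [10, (24)], whereas the proof printed there ends with $\varepsilon_0$ (see [10, (45)]). It also works under a weaker assumption on $z_*$.

The ingredients are known. The plan of showing that the iterates approach $z_*$ until a short step occurs, and the passage from a short step to an approximate solution, are taken from [10]. Shifting the reference point in a difference of squared distances is a classical device for Fejér monotone sequences when the solution set *contains* a ball; see [1, Chapter 5] and the proof of [4, Lemma 3.2]. We use it with the opposite sign, for sets which only *meet* a ball. For exact projections onto hyperplanes, a descent estimate of the same kind was obtained by Haddock and Needell [3].

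We use the notation of [10]. Throughout, $X$ is a real Hilbert space and $B(x,r)$ is the closed ball with center $x$ and radius $r$. An operator $T:X\to2^X$ is monotone if

$$\langle u-u',w-w'\rangle\ge0\quad\text{whenever } w\in T(u),\ w'\in T(u'), \tag{1}$$

and maximal monotone if it also has no proper monotone extension. By Minty's theorem [5], if $T$ is maximal monotone and $c>0$, then $P_{c,T}=(I+cT)^{-1}$ is single-valued and defined on all of $X$. By definition,

$$c^{-1}(x-P_{c,T}(x))\in T(P_{c,T}(x)),\quad x\in X. \tag{2}$$

Fix a finite set $\mathscr L_1$ of maximal monotone operators and a finite set $\mathscr L_2$ of mappings $X\to X$, not both empty. For $T\in\mathscr L_1$ and $Q\in\mathscr L_2$, write

$$F(T)=\{z\in X:\ 0\in T(z)\},\qquad \mathrm{Fix}(Q)=\{z\in X:\ Q(z)=z\}.$$

Fix $\bar c\in(0,1]$ and assume that every $Q\in\mathscr L_2$ satisfies

$$\|x-z\|^2-\|Q(x)-z\|^2\ge\bar c\|x-Q(x)\|^2,\quad x\in X,\ z\in\mathrm{Fix}(Q). \tag{3}$$

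Fix $\bar\lambda>0$, with $\bar\lambda=\infty$ when $\mathscr L_1=\emptyset$. The method chooses its mappings from

$$\mathscr L=\mathscr L_2\cup\{P_{c,T}:\ T\in\mathscr L_1,\ c\in[\bar\lambda,\infty)\}.$$

For $\varepsilon>0$, the set $\tilde F_\varepsilon$ of approximate solutions consists of all $x\in X$ such that:

- $\|x-Q(x)\|\le\varepsilon$ for each $Q\in\mathscr L_2$;
- for each $T\in\mathscr L_1$ there is $y\in B(x,\varepsilon)$ with $T(y)\cap B(0,\varepsilon)\ne\emptyset$.

The closeness assumption on $z_*\in X$, with tolerance $\delta_*>0$, reads

$$B(z_*,\delta_*)\ \text{ meets } F(T)\text{ for each }T\in\mathscr L_1\ \text{ and }\ \mathrm{Fix}(Q)\text{ for each }Q\in\mathscr L_2. \tag{4}$$

## 2. Auxiliary Results

Only one lemma is needed.

**Lemma 2.1.** *Assume (4). Let $S\in\mathscr L$, $x\in X$ and $y=S(x)$. Then*

$$\|y-z_*\|\le\|x-z_*\|+2\delta_*, \tag{5}$$

$$\|x-z_*\|^2-\|y-z_*\|^2\ge\|x-y\|\,(\bar c\|x-y\|-2\delta_*). \tag{6}$$

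*Proof.* Consider the affine function

$$f(u)=\|x-u\|^2-\|y-u\|^2=\|x-y\|^2+2\langle x-y,y-u\rangle,\quad u\in X.$$

By (4), some $z\in B(z_*,\delta_*)$ satisfies $f(z)\ge\bar c\|x-y\|^2$. Indeed, if $S\in\mathscr L_2$, take $z\in\mathrm{Fix}(S)$ and use (3). If $S=P_{c,T}$, take $z\in F(T)$; then $\langle x-y,y-z\rangle\ge0$ by (1) and (2).

In particular $\|y-z\|\le\|x-z\|$, and the triangle inequality gives (5). Moreover,

$$f(z_*)=f(z)+2\langle x-y,z-z_*\rangle\ge\bar c\|x-y\|^2-2\delta_*\|x-y\|,$$

which is (6). $\square$

## 3. The Main Result

In [10, Theorem 3.1], both $\delta$ and $\delta_*$ must satisfy the first bound in (7) below. Since $\varepsilon_0\le1/8$, that requirement implies (7). The other hypotheses and the conclusions are unchanged, so the following statement contains that theorem.

**Theorem 3.1.** *Given $M\ge1$ and $\varepsilon\in(0,1/4]$, put*

$$\varepsilon_0=\frac{\varepsilon}{2}\min\{\bar\lambda,1\},\qquad n_0=\left\lfloor\frac{8(4M+1)^2}{\bar c\,\varepsilon_0^2}\right\rfloor+1.$$

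*Suppose that*

$$0<\delta\le\frac{\bar c\,\varepsilon_0^2}{64(M+1)},\qquad 0<\delta_*\le\frac{\bar c\,\varepsilon_0}{16}, \tag{7}$$

*and that $z_*\in B(0,M)$ satisfies (4). Let $\{S_k\}_{k=0}^\infty\subset\mathscr L$ and $\{x_k\}_{k=0}^\infty\subset X$ be such that $\|x_0\|\le M$ and, for every $k\ge0$,*

$$\|x_k-Q(x_k)\|\le\|x_k-S_k(x_k)\|\quad\text{for each }Q\in\mathscr L_2, \tag{8}$$

$$\text{for each }T\in\mathscr L_1\text{ there is }c\ge\bar\lambda\text{ with }\ \|x_k-P_{c,T}(x_k)\|\le\|x_k-S_k(x_k)\|, \tag{9}$$

$$\|x_{k+1}-S_k(x_k)\|\le\delta. \tag{10}$$

*Then, for some integer $q\in[1,n_0]$, we have $\|x_k\|\le3M+1$ for $k=1,\dots,q$ and*

$$\|x_q-x_{q+1}\|\le\varepsilon_0/2. \tag{11}$$

*Furthermore, $x_q\in\tilde F_\varepsilon$ for every integer $q\ge0$ which satisfies (11).*

*Proof.* Put

$$r_k=\|x_k-z_*\|,\qquad R=2M+\frac12,\qquad \eta=\frac{\bar c\,\varepsilon_0^2}{32R}.$$

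Then $\delta\le\eta\le\varepsilon_0/16$ and $n_0=\lfloor R/\eta\rfloor+1$. By (5), (7) and (10), $r_1\le2M+2\delta_*+\delta\le R$.

Suppose that $r_k\le R$ and $\|x_k-x_{k+1}\|>\varepsilon_0/2$, and let $s=\|S_k(x_k)-z_*\|$. By (10), $\|x_k-S_k(x_k)\|\ge7\varepsilon_0/16$. Hence (6) and (7) give

$$r_k^2-s^2\ge\frac{7\varepsilon_0}{16}\cdot\frac{5\bar c\,\varepsilon_0}{16}\ge\frac{\bar c\,\varepsilon_0^2}{8}=4R\eta.$$

Thus $s<r_k\le R$, and division by $r_k+s\le2R$ yields $r_k-s\ge2\eta$. By (10),

$$r_{k+1}\le s+\delta\le r_k-\eta.$$

By induction on $k\ge1$, it follows that

$$r_k\le R-(k-1)\eta\quad\text{as long as (11) fails for all } q=1,\dots,k-1.$$

This bound is negative for $k=n_0+1$, so (11) holds for some $q\in[1,n_0]$. For the least such $q$, the same bound gives $\|x_k\|\le M+R\le3M+1$ for $k=1,\dots,q$.

Finally, let $q\ge0$ satisfy (11). Then $\|x_q-S_q(x_q)\|\le\varepsilon_0/2+\delta\le\varepsilon_0$. For $Q\in\mathscr L_2$, (8) gives $\|x_q-Q(x_q)\|\le\varepsilon$. For $T\in\mathscr L_1$, (9) gives $c\ge\bar\lambda$ such that $y=P_{c,T}(x_q)$ satisfies $\|x_q-y\|\le\varepsilon_0\le\varepsilon$. By (2), $T(y)$ contains $c^{-1}(x_q-y)$, whose norm is at most $\varepsilon_0/\bar\lambda\le\varepsilon$. Therefore $x_q\in\tilde F_\varepsilon$. $\square$

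**Remark 3.2.** The bound on $\delta_*$ in (7) is optimal up to a factor of $4$. Take $X=\mathbb R$, $z_*=0$, $\mathscr L_1=\emptyset$, $a\in(\varepsilon_0/4,M]$ and $\delta_*=\bar ca$. Let $\mathscr L_2=\{Q_+,Q_-\}$, where

$$Q_\pm(x)=\pm\delta_*-\rho\,(x\mp\delta_*),\qquad \rho=\frac{1-\bar c}{1+\bar c}.$$

Then $\mathrm{Fix}(Q_\pm)=\{\pm\delta_*\}$, so (4) holds, and (3) holds because $1-\rho^2=\bar c(1+\rho)^2$. Since $|x-Q_\pm(x)|=(1+\rho)|x\mp\delta_*|$, rule (8) selects $Q_-$ at $a$ and $Q_+$ at $-a$. As $Q_-(a)=-a$ and $Q_+(-a)=a$, the sequence $x_k=(-1)^ka$ is an exact orbit of the method. All its steps have length $2a>\varepsilon_0/2$. Hence the constant $1/16$ in (7) cannot be replaced by any number greater than $1/4$.
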